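# How Many Counterexamples Can a Quantum Learner Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest polynomial speedup that quantum equivalence queries allow. A concept class that is learnable with $Q$ equivalence queries asked in superposition is learnable deterministically with $O(Q^3\log Q)$ equivalence queries from the same hypothesis class. The bound depends neither on the number of concepts nor on the size of the domain. No bound of this kind exists for membership queries. The exponent 3 is optimal in two senses. There are classes on which a quantum learner needs $\tilde O(w)$ equivalence queries, while a randomized learner needs $\Omega(w^3)$ queries even if it also has membership queries. There are also classes with a nearly cubic gap between deterministic and quantum *proper* learning. In contrast, quantum learners save only a constant factor when every hypothesis is allowed.

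## 1 Introduction

In Angluin's model of exact learning [4], a learner identifies a hidden concept by questioning a teacher. A membership query asks for the label of one point. An equivalence query proposes a hypothesis, and the teacher either accepts it or returns a counterexample of its own choice. We ask how the quantum query complexity $Q$ of this task compares with the randomized and deterministic complexities $R$ and $D$.

For membership queries the answer is known. Servedio and Gortler [13] proved $D=O(Q^3\log|X|)$, where $X$ is the domain, and Arunachalam et al. [5] saved a factor $\log Q$ for randomized learners. Arunachalam, Gilani and Mande [6] recently showed that both bounds are tight. The dependence on the domain is unavoidable, since one quantum query learns a parity [8].

Castro [9] defined quantum versions of equivalence queries and of general query protocols, and proved $D=O(Q^2\log|C|)$ for every concept class $C$. This leaves room for an unbounded gap between $D$ and $Q$. His general quantum algorithm needs a *test property*, which equivalence queries lack: the teacher may ignore the part of a hypothesis that the learner wants to test and return a counterexample somewhere else. To our knowledge, the largest speedup known for equivalence queries was the quadratic one given by Grover search.

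This paper closes the gap from both sides. In Sect. 3 we prove that
$$D=O(Q^3\log (2Q))$$
for every concept class and every hypothesis class (Theorem 4). Thus equivalence queries have no analogue of the Bernstein–Vazirani speedup. The proof combines two quantum lower bounds with a fractional form of an algorithm of Hanneke, Livni and Moran [10]. It also extends the Servedio–Gortler bound, up to a factor $\log Q$, to learners that have both types of queries (Theorem 5).

In Sect. 4 we give a substitute for the test property. A teacher that evades a test must reveal some other information, and it can do so only a limited number of times. We show that a quantum learner can collect this information at polylogarithmic amortized cost, until evasions are too rare to disturb a quantum search.

In Sect. 5 we use this tool to prove that the exponent 3 is optimal. The first separation is against randomized learners (Theorem 11). Its concepts come from the hidden line construction of [6], and the new point is to learn them from a teacher who need not answer any test. The second holds for proper learning against deterministic learners (Theorem 17). It requires a different construction, because every hypothesis the learner uses is then a possible target and must itself be easy to learn. Section 6 states the consequences for learnability.

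## 2 Preliminaries

### 2.1 Basic Definitions

Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors. A *concept* is a subset of a finite domain $X$, identified with its indicator function. An *example* is a pair $e=(x,b)\in X\times\{0,1\}$, and $\bar e=(x,1-b)$. A concept $f$ *satisfies* $e$ if $f(x)=b$, and *violates* it otherwise. The members of a class $V$ that satisfy $e$ form the class $V_e$.

Consider a complete binary tree whose internal nodes are labelled by points. A concept $f$ determines a leaf: at a node labelled $x$, follow edge $f(x)$. The *Littlestone dimension* $\mathrm{Ldim}(V)$ is the largest depth of such a tree in which every leaf is reached by a member of $V$. We put $\mathrm{Ldim}(\emptyset)=-1$.

Call $e$ *safe* for a nonempty class $V$ if $\mathrm{Ldim}(V_e)=\mathrm{Ldim}(V)$. The examples $e$ and $\bar e$ cannot both be safe.

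### 2.2 Classical Exact Learning

Fix a concept class $C$ with $|C|\ge2$ and a hypothesis class $H\supseteq C$. Learning is *proper* if $H=C$. For a target $f\in C$, the valid answer to a query $h\in H$ is *yes* if $h=f$. Otherwise the valid answers are the points where $h$ and $f$ differ.

A *teacher* for $f$ is a function $\tau$ assigning a valid answer to each query. A learner must output $f$ for every target and every teacher. We write $D(C,H)$ for the worst-case number of queries needed by deterministic learners, and $R(C,H)$ for randomized learners with success probability $2/3$. Computation is free. When $H$ contains all functions, $D(C,H)\le\mathrm{Ldim}(C)+1$ [12].

### 2.3 Quantum Exact Learning

Following [9], a *quantum teacher* is a unitary $T$ that maps each $|h\rangle|0\rangle$ to $|h\rangle|\theta_h\rangle$, where $\theta_h$ is a superposition of valid answers. A query is a possibly controlled call to $T$ or $T^{-1}$. For the involution teachers of [9] these calls coincide. The complexity $Q(C,H)$ is the least number of queries that gives success probability $2/3$ for every target and every quantum teacher.

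A classical teacher $\tau$ defines the *standard* teacher $|h,a\rangle\mapsto|h,a\oplus\tau(h)\rangle$. Our quantum lower bounds use only standard teachers, and our algorithms work for all quantum teachers. All results therefore remain true if only standard teachers, or only involution teachers, are admitted.

We use the spectral adversary bound [14] in the following form. Let $\tau_z$ be standard teachers with pairwise different targets, and let $\Gamma\neq0$ be a nonnegative symmetric matrix, indexed by $z$, with zero diagonal. Obtain $\Gamma_h$ by zeroing the entries $(z,z')$ with $\tau_z(h)=\tau_{z'}(h)$. Then $Q=\Omega(\|\Gamma\|/\max_h\|\Gamma_h\|)$.

## 3 The Speedup Is at Most Cubic

In this section $Q=Q(C,H)$ and $L=\mathrm{Ldim}(C)$.

### 3.1 Two Quantum Lower Bounds

The weights in the next proof resemble those used for ordered search [11].

**Lemma 1.** $Q=\Omega(L)$.

*Proof.* Take a tree of depth $L$ and, for each leaf $z$, a concept $f_z\in C$ reaching it. Let $z(h)$ be the leaf reached by a hypothesis $h$. If $z(h)\ne z$, let $\tau_z(h)$ be the label of the lowest common ancestor of $z$ and $z(h)$. This is a counterexample to $h$. If $z(h)=z$, fix any valid answer.

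Put $\Gamma_{z,z'}=2^{-j}$ when the lowest common ancestor of $z\neq z'$ has height $j$. Every row sums to $L/2$, so $\|\Gamma\|=L/2$.

Fix $h$, and let $Z_j$ be the set of leaves whose lowest common ancestor with $z(h)$ has height $j$, for $0\le j\le L$. Then $|Z_j|\le2^j$, and the answer to $h$ is constant on $Z_j$. Hence the diagonal blocks of $\Gamma_h$ vanish. For $i<j$, the block $Z_i\times Z_j$ has norm at most
$$2^{-j}2^{(i+j)/2}=2^{-(j-i)/2}.$$
The norm of $\Gamma_h$ is at most that of its matrix of block norms, so $\|\Gamma_h\|\le2\sum_{t\ge1}2^{-t/2}<5$. □

The next lemma is a weighted form of the lower bounds in [9, 13], proved by the hybrid method [7].

**Lemma 2.** *Let $\epsilon=1/(2(2Q+1)^2)$. For every distribution $\pi$ on $C$ there is $h\in H$ such that*
$$\Pr_{f\sim\pi}[f(x)=h(x)]>\epsilon\quad\text{for all }x\in X.\tag{1}$$

*Proof.* Suppose that each $h$ has a point $x_h$ where (1) fails. Taking $h=f$ shows that $\pi(f)\le\epsilon$ for all $f\in C$. Define an oracle by $\tau_0(h)=x_h$, and let $\tau_f$ be a teacher for $f$ that agrees with $\tau_0$ whenever that answer is valid. For each $h$ we have $\Pr_f[\tau_f(h)\ne\tau_0(h)]\le\epsilon$.

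Give families of vectors indexed by $f$ the norm $(\mathbb E_f\|\cdot\|^2)^{1/2}$. On a state independent of $f$, replacing a call to $\tau_0$ by a call to $\tau_f$ causes a change of norm at most $2\sqrt\epsilon$. By telescoping, the learner's final states with $\tau_0$ and $\tau_f$ are at distance at most $2Q\sqrt\epsilon$. With $\tau_0$, its output equals $f\sim\pi$ with probability at most $\epsilon$. Thus
$$\sqrt{2/3}\le(2Q+1)\sqrt\epsilon=\sqrt{1/2},$$
a contradiction. □

### 3.2 A Deterministic Learner

Hanneke, Livni and Moran [10] bound $D$ in terms of $L$ and the dual Helly number. The following variant of their weighted-list algorithm needs only condition (1).

**Lemma 3.** *Let $0<\epsilon<1$. If every distribution on $C$ admits an $h\in H$ satisfying (1), then $D(C,H)\le1+(8L/\epsilon)\ln(4/\epsilon)$.*

*Proof.* Maintain a weighted list of subclasses of $C$, discarding empty ones. Initially it contains $C$ with weight 1. Let $W$ be the total weight. Let $\mathcal T$ be the set of examples $e$ such that the classes for which $e$ is unsafe weigh at most $\epsilon W/4$. Repeat the following step until the teacher says yes.

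*Case 1: some $h\in H$ satisfies all of $\mathcal T$.* Ask $h$. A counterexample gives an example $e\notin\mathcal T$ satisfied by the target. Replace each $V$ by $V_e$, and halve its weight if $e$ was unsafe for it. The new total weight is at most $(1-\epsilon/8)W$.

*Case 2: there is no such $h$.* For any $\pi$, the hypothesis in (1) violates some $e\in\mathcal T$, and then $f\sim\pi$ violates $e$ with probability greater than $\epsilon$. By the minimax theorem there is a distribution $\nu$ on $\mathcal T$ such that every $f\in C$ violates $e\sim\nu$ with probability at least $\epsilon$.

By Markov's inequality, at least half of the weight lies on classes $V$ whose unsafe examples have $\nu$-measure at most $\epsilon/2$. Replace each such $V$, of weight $\omega$, by the classes $V_{\bar e}$ with weights $\omega\nu(e)/2$, where $e\in\mathcal T$ ranges over the examples safe for $V$. No query is made. The new total weight is at most $3W/4$. All these pieces have smaller dimension than $V$. If the target is in $V$, the pieces containing it weigh at least $\epsilon\omega/4$.

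Let $f$ be the target. In neither case does
$$\Phi=\sum_{V\ni f}\omega(V)\,(4/\epsilon)^{L-\mathrm{Ldim}(V)}$$
decrease. After $t$ steps without a yes, therefore, $1\le\Phi\le(1-\epsilon/8)^t(4/\epsilon)^L$. □

Lemmas 1–3 and Littlestone's bound give the first main result.

**Theorem 4.** *For all $C\subseteq H$,*
$$D(C,H)=O\big(LQ^2\log(2Q)\big)=O\big(Q^3\log(2Q)\big).$$
*If $H$ contains all functions, then $Q$, $R$ and $D$ are all $\Theta(L)$.*

### 3.3 Adding Membership Queries

**Theorem 5.** *Let $D^+$ and $Q^+$ be the complexities when membership queries are also allowed. Then*
$$D^+=O\big((Q^+)^3\log(2Q^+)\log(2|X|)\big).$$

*Proof.* Define $\epsilon$ from $Q^+$. Lemma 2 now gives either (1) or a point at which both labels have probability greater than $\epsilon$. Indeed, if there is no such point, $\tau_0$ can answer membership queries with the majority label.

In Lemma 3, whenever some point has neither of its examples in $\mathcal T$, ask for its label and update as in Case 1. Otherwise $\mathcal T$ labels every point. Both alternatives then yield an $e\in\mathcal T$ violated with probability greater than $\epsilon$, as Case 2 requires. Thus $D^+=O(L(Q^+)^2\log(2Q^+))$.

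It remains to bound $L$. Use the teachers of Lemma 1, together with membership queries. We claim that a call can be written as $\sum_i c_i\xi_i(z)U_i$, where $|\xi_i(z)|\le1$, the contractions $U_i$ and coefficients $c_i\ge0$ do not depend on $z$, and $\sum_ic_i\le\gamma=O(|X|)$.

The membership part is a sum of $2|X|$ such terms, one for each example. The answer to an equivalence query depends only on $h$ and on the least $j$ with $z^{(j)}=z(h)^{(j)}$, where the superscript denotes the ancestor at height $j$. For a random sign function $\rho$ on the nodes,
$$\mathbf 1[z^{(j)}=z(h)^{(j)}]=\mathbb E_\rho\big[\rho(z^{(j)})\,\rho(z(h)^{(j)})\big].$$
Taking differences of consecutive indicators represents the equivalence part with total coefficient at most $2L+1\le2|X|+1$. This proves the claim.

Expand the final state $\psi_z$ accordingly. It is a combination of fixed vectors of norm at most 1, with coefficients dominated by fixed numbers of sum at most $\gamma^{Q^+}$. Let $\Pi_z$ project onto output $f_z$. These projections are mutually orthogonal, so the triangle inequality gives
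$$\sqrt{\tfrac23\,2^L}\le\Big(\sum_z\|\Pi_z\psi_z\|^2\Big)^{1/2}\le\gamma^{Q^+}.$$
Hence $L=O(Q^+\log(2|X|))$. □

## 4 Quantum Search Without the Test Property

A *process* is a classical randomized procedure that asks queries. Against a quantum teacher, a query $h$ is answered by measuring $T|h,0\rangle$. A *transcript* lists the coins and the answers.

The first lemma is a form of variable-time amplitude amplification [2], using the tripling schedule of Ambainis, Kokainis and Vihrovs [3].

**Lemma 6.** *Let $E_1\supseteq\dots\supseteq E_m$ be events of a process, where $E_i$ is decided within $c3^i$ queries. Let $M\ge1$. There is a quantum algorithm making at most $cm3^m$ queries that outputs only transcripts of positive probability. If*
$$\Pr[E_i]\le M9^{-i}\quad(i<m),\qquad \Pr[E_m]\ge9^{-m},$$
*then it outputs a transcript in $E_m$ with probability at least $1/(9mM)$.*

*Proof.* Run the process coherently, using fresh registers for all queries. Add a flag qubit with amplitude $\gamma=(4mM)^{-1/2}$ on 1. Let $E_0$ be the certain event. At level $i$, a basis state is *good* if its flag is 1 and its transcript is in $E_i$.

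The algorithm $\mathcal A_0$ prepares the flag and the coins. The algorithm $\mathcal A_{i+1}$ applies one round of amplitude amplification to $\mathcal A_i$, using $\mathcal A_i^{\pm1}$ three times, and then continues the process until $E_{i+1}$ is decided. The costs satisfy $c_{i+1}\le3c_i+c3^{i+1}$, so $c_m\le cm3^m$.

Amplification only rescales the good and bad parts, so it creates no new transcripts. The good amplitudes satisfy $a_0=\gamma$ and
$$a_{i+1}=(3a_i-4a_i^3)\sqrt{\Pr[E_{i+1}]/\Pr[E_i]}.$$
Under the hypotheses, $a_i\le\gamma3^i\sqrt{\Pr[E_i]}\le1/(2\sqrt m)$ for $i<m$. Therefore
$$a_m=\gamma3^m\sqrt{\Pr[E_m]}\prod_{i<m}\Big(1-\tfrac43a_i^2\Big)\ge\tfrac23\gamma.\qquad\square$$

In our applications the learner has a classical *state* recording what it knows. An evasive answer improves that state.

**Definition 7.** A *climb* is a process made of steps of at most $c$ queries each. Every step either ends the process or is a *gain*, which moves the learner to a new state. At most $\lambda$ gains are possible in total, even over successive climbs. Let $G_i$ be the event that a climb makes at least $3^{i-1}$ gains. The climb is *$M$-quiet* if $\Pr[G_i]\le M9^{-i}$ for all $i\ge1$.

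**Lemma 8.** *Let $m$ be least with $3^{m-1}>\lambda$, and let $0<\delta<1/2$. Below, $\tilde O$ hides a polynomial in $m$ and $\log(1/\delta)$.*

*(a) Suppose a climb $P_s$ is specified from every state $s$. With $\tilde O(c\lambda)$ queries and probability at least $1-\delta$, a quantum learner can move, through gains, to a state $s$ for which $P_s$ is 1-quiet.*

*(b) Let $M\geq1$, and let $E$ be a set of complete transcripts of a climb. There is an algorithm making $\tilde O(cM\lambda)$ queries that either reports failure or outputs a transcript in $E$ of positive probability. If the climb is $M$-quiet and $\Pr[E]\ge9^{-m}$, it fails with probability at most $\delta$.*

*Proof.* (a) Work in rounds. In each round try $j=1,\dots,m$ in this order. For each $j$, apply Lemma 6 to $G_1,\dots,G_j$ with $M=1$, repeating it $O(m\log((\lambda+1)/\delta))$ times. At the first success, adopt the state reached by the transcript and begin a new round. Stop after a round with no success.

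If $P_s$ is not 1-quiet, the least $j$ with $\Pr[G_j]>9^{-j}$ satisfies the hypotheses of Lemma 6. The round then succeeds except with probability $\delta/(\lambda+1)$. There are at most $\lambda+1$ rounds, which gives the error bound.

A round that succeeds at $j$ costs $\tilde O(c3^j)$ and makes at least $3^{j-1}$ gains. The successful rounds thus cost $\tilde O(c\lambda)$ in total. The last round costs $\tilde O(c3^m)=\tilde O(c\lambda)$.

(b) Toss $t$ additional coins at the start, and let $E'$ be the event that $E$ occurs and all these coins are heads. Try every $t\in\{0,\dots,4m\}$. For one of them, $9^{-m}\le\Pr[E']\le2\cdot9^{-m}$.

Put $E_i=G_i\cup E'$. These events are nested. The event $E_i$ is decided after $3^{i-1}$ steps, because a run outside $G_i$ has ended by then. Also $\Pr[E_i]\le(M+2)9^{-i}$ for $i\le m$, and $E_m=E'$. Repeat Lemma 6, with parameter $M+2$, a total of $O(mM\log(1/\delta))$ times. □

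## 5 Cubic Speedups

### 5.1 Randomized Learners

Let $w$ be a large power of two, let $k=w^2$, and let $\mathbb F$ be the field with $q=w^7$ elements. Fix a map $\phi:\mathbb F\to[k]$ whose fibres have equal size. For $s\in\mathbb F$ and a monic polynomial $p$ of degree $w$ over $\mathbb F$, put
$$g=\phi\circ p,\qquad v(x,y)=g(y+sx).$$
This is the hidden line function of [6].

Call $j\in\mathbb F^2$ a *column* and $(j,a)\in\mathbb F^2\times[k]$ a *cell*. The domain has two *twin* points $(j,a,0)$ and $(j,a,1)$ for each cell, and one *key* point for each element of $\mathbb F$. The class $C_w$ consists of the concepts
$$f_{s,p}=\{s\}\cup\{(j,v(j),0),(j,v(j),1):j\in\mathbb F^2\}.$$
A hypothesis *splits* a cell if it contains exactly one of its twins. The class $H_w$ consists of all sets that split a cell or contain a key. The key plays the role of a cheat sheet address [1].

**Lemma 9.** $Q(C_w,H_w)=\tilde O(w)$.

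*Proof.* A state is a set $V\subseteq C_w$ containing the target. Initially $V=C_w$.

For a column $j$, define a climb $P_{V,j}$ as follows. Choose $a\in[k]$ uniformly. In each step ask the majority vote of the current $V$, modified to contain $(j,a,0)$ and omit $(j,a,1)$. This hypothesis belongs to $H_w$ and is not a concept. There are three possibilities.

- The answer is $(j,a,0)$. Then $v(j)\ne a$, and the climb *rejects*.
- The answer is $(j,a,1)$. Then $v(j)=a$, and the climb *accepts*.
- The answer is another point. It is a counterexample to the majority vote, so deleting the inconsistent concepts at least halves $V$. This is a gain.

We can take $c=1$ and $\lambda=(w+1)\log q$. Whatever the teacher does, the climb accepts exactly when $a=v(j)$. This has probability $1/k\ge9^{-m}$.

Let $P_V$ choose $j$ uniformly and run $P_{V,j}$. Use Lemma 8(a), with $\delta=10^{-3}$, to reach a state for which $P_V$ is 1-quiet. Keep this state fixed and let $M=1000m$. By Markov's inequality and a union bound over $i\le m$, the climb $P_{V,j}$ is $M$-quiet for all but a fraction $10^{-3}$ of the columns. For each such column, Lemma 8(b) finds $v(j)$ with error at most $\delta$ and $\tilde O(w)$ queries.

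Run that algorithm coherently on the uniform superposition of columns, copy its output, and run it backwards. The result is within distance $2\sqrt{\delta+10^{-3}}<0.1$ of
$$\frac1q\sum_{x,y}|x,y\rangle\,|g(y+sx)\rangle\,|0\rangle.$$

Now Fourier sample as in [6]. Let $\chi$ be a nontrivial additive character of $\mathbb F$. After the Fourier transform on the first register of the displayed state, the amplitude of $|\alpha,\beta\rangle|a\rangle$ is
$$q^{-2}\sum_{u:g(u)=a}\ \sum_x\chi\big((\alpha+\beta s)x+\beta u\big).$$
It vanishes unless $\alpha=\beta s$. Since $|g^{-1}(a)|\le wq/k$, the probability of $\beta=0$ is $\sum_a(|g^{-1}(a)|/q)^2\le1/w$. We therefore obtain $s=\alpha/\beta$ with overall probability greater than $2/3$.

Finally, run the halving algorithm on the concepts with key $s$. Their majority votes contain $s$ and so belong to $H_w$. This takes at most $\lambda+1$ further queries. □

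The lower bound reduces equivalence queries to single tests, and then follows the sequence of hybrids in [6].

**Lemma 10.** *Randomized learners for $(C_w,H_w)$ need $\Omega(w^3)$ queries, even if membership queries are allowed.*

*Proof.* If $h$ splits a cell, the teacher takes the first such cell and returns the twin on which $h$ errs. Otherwise it takes the first key $s'\in h$ and returns it if $s'\ne s$. In the remaining case it gives any valid answer. Until the true key is named, each query of either type is answered by one *test*, of the form "$v(j)=a$?" or "$s=s'$?".

Choose $s$ and $p$ uniformly and fix the learner's coins. A learner making fewer than $N=\lfloor w^3/100\rfloor$ queries gives a decision tree with at most $N$ tests. The tree ends by testing the key of the output, and stops early if a key test is positive. Let $E$ be the event that no key test is positive and at most $w/2$ distinct equations $g(u)=a$ are confirmed. The learner fails on $E$. We show that $\Pr[E]\ge0.92-o(1)$.

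First let the values $v(j)$ be independent and uniform, and answer all key tests negatively. Each of the first $k/2$ distinct tests in a column succeeds with conditional probability at most $2/k$. At most $2N/k$ columns receive more tests. The expected number of confirmed cells is thus at most $4N/k\le w/25$, and it exceeds $w/2$ with probability at most $0.08$.

This transcript is independent of $s$. Two different columns have the same value of $y+sx$ for at most one $s$. Hence, except with probability $O(N^2/q)=o(1)$, no tested key equals $s$ and no two tested columns collide. For fixed $s$, each such transcript has the same probability when $v$ is defined from a uniformly random function $g$. So $\Pr[E]\ge0.92-o(1)$ for uniform $g$.

It remains to pass to $g=\phi\circ p$, whose values are $w$-wise independent and uniform. Fix $s$ and delete repeated equations from the tree. At most $\binom Ni$ leaves have $i$ positive answers. Such a leaf is specified by $i$ equations and at most $N$ negated equations.

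Let $i\le t=w/2$, and apply inclusion–exclusion to the negated equations. By the Bonferroni inequalities, the probability of the leaf lies between the partial sums of orders $t-1$ and $t$. These sums are the same for both distributions of $g$, and they differ by at most $\binom Ntk^{-i-t}$. The probability of $E$ therefore changes by at most
$$\sum_{i\le t}\binom Ni\binom Ntk^{-i-t}\le e^{N/k}\Big(\frac{eN}{kt}\Big)^t\le e^{w/100}\Big(\frac e{50}\Big)^{w/2}=o(1).\qquad\square$$

**Theorem 11.** *There are classes $C_w\subseteq H_w$ on domains of size $w^{O(1)}$, with $\log|C_w|=O(w\log w)$, such that*
$$Q(C_w,H_w)=\tilde O(w)\qquad\text{and}\qquad R(C_w,H_w)=\Omega(w^3).$$
*The lower bound also holds with membership queries. In particular, the exponent 3 in Theorems 4 and 5 is optimal even for randomized simulations.*

### 5.2 Proper Learners

A target will now describe a path of up to $n$ search problems, each with $n^2$ candidates. A few short secrets locate solutions of all the problems but the last. An adversary can postpone choosing the secrets, so that a deterministic learner has to search at every stage. A quantum learner can instead decode a secret from the teacher's answers at a single stage.

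Fix an integer $r\ge2$, on which hidden factors may depend. Let $A$ be a large power of four, and put
$$Y=[A]^r,\qquad K=|Y|,\qquad n=\sqrt K,\qquad \ell=1+\log n.$$
A *secret* is a tuple $\sigma\in Y^\ell$. Let $b$ be the least power of two with $2^b\ge4AK^\ell$. Then $b=O(\log^2n)$, and $b$ divides $A$ when $A$ is large. We need a list-recovery property, which follows from the usual random construction.

**Lemma 12.** *Each secret $\sigma$ can be assigned a partition $\Pi_\sigma$ of $[A]$ into blocks of size $b$ so that the following holds. For every $\Lambda\subseteq[A]$ with $|\Lambda|\le A/2$, fewer than $A$ secrets have a block inside $\Lambda$.*

*Proof.* Choose the partitions independently and uniformly. A given secret has a block inside a given $\Lambda$ with probability at most $A2^{-b}$. A union bound over $\Lambda$ and over sets of $A$ secrets bounds the failure probability by $2^AK^{\ell A}(A2^{-b})^A\le2^{-A}$. □

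A *box* of $\sigma$ is a product of $r$ blocks of $\Pi_\sigma$. The boxes of $\sigma$ partition $Y$ into $K/b^r$ parts. A *pattern* of $\sigma$ is a subset of $Y$ formed by a box of $\sigma$ together with one entry of $\sigma$.

For $1\le t\le n$, a *record of length $t$* consists of:

- a tag in $[K]$;
- a partition of $\{0,\dots,t-1\}$ into at most $\ell$ intervals, with a secret for each interval;
- for each $j<t$, a pattern $F_j$ of the secret of the interval containing $j$.

A *node of depth $t$* is a sequence of records of lengths $1,\dots,t$. No compatibility between the records is required. Nodes form a tree under extension, rooted at the empty sequence. The domain has a point for each node $u$, and a *window* $\{u\}\times Y$ of further points.

Let $u_0,\dots,u_t=u$ be the path to $u$. The set $\mathrm{span}(u)$ consists of these nodes and their windows. The set $\mathrm{base}(u)$ consists of these nodes and the sets $\{u_j\}\times F_j$, for all patterns $F_j$ in all records of $u$. Put
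$$\lambda=n+2+n\ell(b^r+1)=\tilde O(n).$$

**Definition 13.** A *concept ending at $u$* is a set $f$ with $\mathrm{base}(u)\subseteq f\subseteq\mathrm{span}(u)$ that meets the window of $u$ and has at most $\lambda$ points. The class $C$ consists of all concepts ending at any node.

Note that a concept meets the window of every node on its path.

**Lemma 14.** $D(C,C)=\tilde\Omega(n^3)$.

*Proof.* The adversary works in stages $t=0,\dots,n-1$, each lasting $N=\lfloor K/(2b^r)\rfloor$ queries. In stage $t$ it holds a node $u$ of depth $t$ and a set $N_t\subseteq Y$, initially empty. A repeated query receives its previous answer. A new query $h$ is answered as follows.

- If $u\notin h$, return $u$.
- If $h$ ends at $u$, return a point $(u,y)\in h$ and add $y$ to $N_t$.
- Otherwise $h$ contains a child of $u$. Return that child.

At the end of stage $t$, consider each dyadic interval $I\subseteq\{0,\dots,n-1\}$ whose last element is $t$. For $j\in I$, a random secret has all its entries in $N_j$ with probability at most $2^{-\ell}=1/(2n)$. So some secret $\sigma_I$ has an entry outside $N_j$ for every $j\in I$. Since $|N_j|<K/b^r$, it also has a box disjoint from $N_j$. Fix $\sigma_I$ permanently, together with a pattern $F_{I,j}$ of $\sigma_I$ disjoint from $N_j$ for each $j\in I$.

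Partition $\{0,\dots,t\}$ into at most $\ell$ dyadic intervals, and form a record from their fixed secrets and patterns. Choose its tag so that the resulting child of $u$ has not been returned. This is possible because $N<K$. Move to that child.

After $n$ stages the adversary is at a node $u$ of depth $n$. Each index lies in $\ell$ dyadic intervals, so
$$|\mathrm{base}(u)|\le n+1+n\ell(b^r+1)=\lambda-1.$$
Thus $\mathrm{base}(u)\cup\{(u,y)\}$ is a concept for every $y\in Y$. All the answers given are valid for each of these $K$ concepts, and extend to a teacher for it. Hence $nN=\tilde\Omega(n^3)$ queries do not suffice. □

We turn to the quantum learner. Let $f$ be any target in $C$, ending at a node $u^*$. A *state* is a pair $(u,S)$, where $u$ is on the path to $u^*$ and
$$\mathrm{base}(u)\subseteq S\subseteq f\cap\mathrm{span}(u).$$
Its depth is that of $u$. Initially $u$ is the root and $S=\{u\}$. There is also a *final* state, of depth $n+1$, entered when the teacher says yes.

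To *try* $y\in Y$ is to ask $S$ if $S$ already meets the window of $u$, and to ask $S\cup\{(u,y)\}$ otherwise. Either hypothesis is a concept ending at $u$. In the second case its size is at most $|f|$, because $f$ meets the window of $u$ and $S$ does not.

An answer is a *hit* if it is yes or a point of $f\setminus S$. A hit is recognizable, since every other answer is a point of the hypothesis. We will use the following fact repeatedly:
$$\text{if }(u,y)\in f,\text{ then trying }y\text{ always gives a hit.}\tag{2}$$

A point returned as a hit names a node $u'$ on the target's path. To *update* the state, replace $u$ by the deeper of $u$ and $u'$, and add the point and the new $\mathrm{base}(u)$ to $S$. Counting the move to the final state, at most $\lambda$ updates are possible.

Fix a state. For $p\in[A]^j$ with $0\le j\le r$, let $\mu(p)$ be the probability of a hit when a uniformly random $y$ with prefix $p$ is tried. Write $\mu(\varnothing)$ for the empty prefix.

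**Lemma 15.** *There is a process that makes $O(A\log A)$ queries, leaves the state unchanged, and outputs a secret, with the following property. If $\mu(\varnothing)<8^{-r}$ and $f$ contains a box of $\sigma$ in the window of $u$, then the output is $\sigma$ with probability at least $1/(4K)$.*

*Proof.* Choose $p$ uniformly among the at most $2K/A$ prefixes of length less than $r$. Let $j$ be its length and put $\theta=8^{j-r}$. By sampling, estimate $\mu(pa)$ for every $a\in[A]$, so that with probability at least $1/2$ all errors are at most $\theta$. This takes $O(A\log A)$ queries.

Let $\Lambda$ be the set of $a$ whose estimate is at least $4\theta$. Output a uniformly random secret that has a block inside $\Lambda$, or any secret if there is none.

Let $B_1\times\dots\times B_r$ be the box in the statement. Among prefixes of its elements, take a longest $p$ with $\mu(p)<8^{|p|-r}$. The empty prefix qualifies, and by (2) no prefix of length $r$ does. Suppose that this $p$ is chosen and that the estimates are accurate.

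By maximality, $\mu(pa)\ge8\theta$ for all $a\in B_{j+1}$, so $B_{j+1}\subseteq\Lambda$. Every $a\in\Lambda$ has $\mu(pa)\ge3\theta$, whereas the average of $\mu(pa)$ is less than $\theta$. Thus $|\Lambda|\le A/2$. By Lemma 12, $\sigma$ is one of fewer than $A$ candidates. The overall probability is at least $\frac A{2K}\cdot\frac12\cdot\frac1A$. □

**Lemma 16.** $Q(C,C)=\tilde O(An)$.

*Proof.* Define a climb from each nonfinal state. It first chooses a secret $\sigma$. With probability $1/2$ it takes $\sigma=(y,\dots,y)$ for a uniform $y\in Y$. Otherwise it uses Lemma 15, whose queries are charged to the first step.

In each step the climb tries the $\ell$ entries of $\sigma$ and then $8^r$ fresh uniform elements of $Y$. The first hit ends the step and updates the state; this is a gain. The climb ends if a step has no hit. From the final state it ends at once. We have $c=O(A\log A)$, there are at most $\lambda$ gains, and $9^m>9\lambda^2>8K$.

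Suppose the climb from a nonfinal state $(u,S)$ is 1-quiet. Then $\mu(\varnothing)<8^{-r}$, since otherwise the first step would gain with probability at least $1-1/e>1/9$. We distinguish two cases.

*Case 1: $u\neq u^*$.* The depth of $u$ lies in an interval $I$ of the last record of $u^*$. Let $\sigma_I$ be its secret, and put $\beta^*=1+\max I$. The target contains a pattern of $\sigma_I$ in every window on its path whose depth is in $I$. By Lemma 15, the climb chooses $\sigma_I$ with probability at least $1/(8K)$. In that event, (2) shows that every step gains as long as the depth stays in $I$. The climb therefore ends at depth at least $\beta^*$.

*Case 2: $u=u^*$.* Put $\beta^*=n+1$. Some point $(u,y)$ belongs to $f$, and the climb chooses $(y,\dots,y)$ with probability at least $1/(2K)$. By (2), every step then gains until the final state is reached.

In both cases, for every $\beta\le\beta^*$, the event $E_\beta$ that the climb ends at depth at least $\beta$ has probability at least $9^{-m}$.

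The learner works in phases. In each phase it first reaches a state with a 1-quiet climb, using Lemma 8(a). It then performs a binary search on $\beta\in\{0,\dots,n+1\}$, applying Lemma 8(b) to $E_\beta$, and adopts the deepest state found. Unless an error occurs, every call with $\beta\le\beta^*$ succeeds, so the adopted state has depth at least $\beta^*$.

Each phase thus leaves an interval of the last record of $u^*$ or reaches the final state. Hence $\ell+1$ phases suffice. They use Lemma 8 a total of $O(\ell^2)$ times. Taking $\delta$ to be a small multiple of $\ell^{-2}$ gives success probability $2/3$ with $\tilde O(c\lambda)=\tilde O(An)$ queries. □

Since $A=n^{2/r}$ and $r$ is arbitrary, Lemmas 14 and 16 give the following.

**Theorem 17.** *For every $\epsilon>0$ there are concept classes $C$, with $Q(C,C)$ arbitrarily large, such that*
$$D(C,C)\ge Q(C,C)^{3-\epsilon}.$$
*Hence the exponent 3 in Theorem 4 is optimal for proper learning.*

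## 6 Polynomial Learnability

Consider a family of pairs $C_s\subseteq H_s$ with $|C_s|\le2^s$. Castro's theorem [9] shows that quantum query complexity polynomial in $s$ implies classical query complexity polynomial in $s$. For equivalence queries, our results give the corresponding statement at every scale.

**Corollary 18.** *A family with quantum equivalence query complexity $q(s)$ has a deterministic learner making*
$$O\big(q(s)^2\min\{s,\ q(s)\log(2q(s))\}\big)$$
*queries. In particular, its quantum complexity is bounded, polylogarithmic or polynomial exactly when its deterministic complexity is. The family of Theorem 11 attains both terms of the minimum up to polylogarithmic factors.*

One case remains open. The lower bound in Theorem 17 concerns deterministic learners, and the hypotheses in Theorem 11 are not all concepts. For *randomized proper* learners, singletons give exponent 2 and Theorem 4 bounds the exponent by 3. We do not know its value.
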